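# Optimal accuracy of sublogarithmic-round distributed algorithms for semi-definite programming with diagonal constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a semi-definite program with diagonal constraints can be solved in few communication rounds on a worst-case network. As in the setting of Jiang, Zeng, Sun and Chen, each of $m$ agents holds coefficients on a principal block and communicates with the agents whose blocks overlap its own. Suppose that each index lies in at most $\Delta$ blocks, with $\Delta\ge2$ fixed, and measure accuracy as a fraction of the range of the objective. The best expected accuracy that can be guaranteed in $o(\log m)$ rounds is exactly $2^{1-\Delta}$ for general coefficients, $1/\Delta$ when each non-zero coefficient lies in only one block, and $(\Delta+1)/(2\Delta)$ for non-negative coefficients. Two rounds attain these values, using exact local solves and unrestricted rank. Every larger constant accuracy below one takes $\Theta(\log m)$ rounds when shared randomness and unlimited messages are allowed. The reciprocals of the three constants are the exact worst-case gaps of the formulation in which only the agents' blocks must be positive semi-definite. For general coefficients and unrestricted $\Delta$, that gap grows as $2^{\Theta(m)}$.

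**Index Terms.** Semi-definite programming with diagonal constraints, distributed optimization, lower bounds, matrix completion, high-dimensional expanders.

## I. Introduction

Semi-definite programming (SDP) with diagonal constraints is the standard relaxation of MAXCUT [2] and of several synchronization problems. Large instances are usually solved through the Burer–Monteiro factorization [3]. At rank above $\sqrt{2n}$, where $n$ is the order of the matrix, this factorization has no spurious local minima for generic coefficients [4], although exceptional instances exist [5].

When the data are spread over a network, communication is a further cost. Message-passing solvers such as [6] arrange the agents in a tree. Jiang, Zeng, Sun and Chen [1] pose the problem on an arbitrary connected network of overlapping blocks and give synchronous and asynchronous factorized algorithms. Their convergence results are asymptotic. They analyze the case of one parent per agent and also apply the method with several parents. Their derivation passes through a blockwise formulation, stated to be equivalent to the SDP, in which only the agents' blocks must be positive semi-definite.

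Dropping the tree raises two questions. How accurate can any algorithm in this setting be after a given number of rounds? How far can the blockwise formulation be from the SDP?

The first question belongs to the theory of local algorithms [7], where exact approximation ratios are known for max-min linear programs [8]. Fan and Montanari [9] show that local algorithms nearly solve the bisection SDP on Erdős–Rényi graphs and fail on planted graphs with the same local structure. For cuts in $\Delta$-regular graphs of large girth, local algorithms reach the fraction $1/2+\Theta(\Delta^{-1/2})$ [10], [11]. With one agent per edge, comparison with near-Ramanujan graphs and lifts [12], [13] limits the accuracy to $O(\Delta^{-1/2})$ for signed coefficients and to $1/2+O(\Delta^{-1/2})$ for MAXCUT. These are the strongest limits that we know to follow from earlier work. Neither has the correct dependence on $\Delta$ when agents hold blocks.

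For the second question, positivity on all cliques guarantees a positive semi-definite completion exactly for chordal patterns [14]. The stated equivalence therefore fails in general. Blekherman and Shu [15] quantify the failure on a class containing the series-parallel graphs, and [16] studies positivity of principal submatrices of a given size. These works do not determine the worst case in terms of the overlap or the number of agents.

This paper makes three contributions.

- For fixed $\Delta\ge2$, it finds the exact worst-case accuracy of $o(\log m)$-round algorithms in three classes of coefficients. Two rounds attain it. Any larger constant accuracy below one takes $\Theta(\log m)$ rounds. The lower bounds hold for every rank and for blocks of bounded size. The non-negative instances satisfy both coefficient assumptions of [1].
- It finds the exact worst-case gap of the blockwise formulation in each class. Enlarging every block to a neighborhood of any fixed radius does not reduce this worst case.
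- For general coefficients and unrestricted overlap, it shows that the worst-case gap is exponential in the number of agents.

Several tools come from earlier work. Comparing locally identical instances goes back to Angluin [17] and is used for SDP in [9]. Our networks are a variant of the coset complexes of Kaufman and Oppenheim [18]. We analyze them through angles between subgroups, as in [19], and a squaring argument from [20]. Covers of such complexes also obstruct agreement tests [21]. The exponential example adapts Razborov's rank method [22], as developed by Pitassi and Robere [23] using pattern matrices [24]. The main new step is a coefficient matrix, close to a product of reflections, for which inclusion–exclusion over the agents is asymptotically tight.

Section II fixes notation. Section III describes the problem and states the results, which are proved in Section IV. Section V gives small examples, and Section VI concludes.

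## II. Mathematical Notations

We write $[n]=\{1,\dots,n\}$. The transpose of $A$ is $A'$, its spectral norm is $\|A\|$, and its entries are $A(x,y)$. The Frobenius inner product is $\langle A,B\rangle$, the entrywise product is $A\circ B$, and $\mathbf 1$ is the all-ones vector. For symmetric $A$, let $|A|=(A^2)^{1/2}$.

For a finite set $J$, let $\mathcal C(J)$ be the set of positive semi-definite matrices indexed by $J$ with unit diagonal. A matrix indexed by a subset of $[n]$ is padded with zeros when needed.

## III. Problem Description and Main Results

### A. Problem description

Agent $i\in[m]$ has a non-empty *block* $J_i\subseteq[n]$, and the blocks cover $[n]$. Two agents are neighbors if their blocks intersect. The resulting network is assumed connected. Define

$$T(x)=\{i:x\in J_i\},\qquad J_S=\bigcap_{i\in S}J_i,\qquad \Omega=\bigcup_i J_i\times J_i ,$$

where $S$ is a non-empty set of agents. Throughout, $\Delta\ge2$ is an integer with $|T(x)|\le\Delta$ for all $x$.

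Agent $i$ knows a symmetric matrix $M^i$ supported on $J_i\times J_i$. With $M=\sum_iM^i$ and $f(X)=\langle M,X\rangle$, the problem is

$$f_{\min}=\min\{f(X):X\in\mathcal C([n])\}.\tag{1}$$

Let $f_{\max}$ be the corresponding maximum. Diagonal coefficients only shift $f$, so we take them to be zero. We also assume $M\ne0$, so that $f_{\min}<0<f_{\max}$.

A solution is a matrix $V=[v_1,\dots,v_n]\in\mathbb R^{p\times n}$ with unit columns. Following [25], its *accuracy* is

$$\rho(V)=\frac{f_{\max}-f(V'V)}{f_{\max}-f_{\min}}\in[0,1].$$

For non-negative $M$, this is the usual approximation ratio for the MAXCUT relaxation.

We consider three classes of instances, each with a constant $\alpha$.

| Class | Condition on $M$ | $\alpha$ |
|---|---|---|
| General | none | $2^{1-\Delta}$ |
| Exclusive | $M(x,y)\ne0$ only if exactly one block contains both $x$ and $y$ | $1/\Delta$ |
| Non-negative | $M(x,y)\ge0$ for all $x,y$ | $(\Delta+1)/(2\Delta)$ |

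The last two conditions correspond to Assumptions 3.3 and 3.1(2) of [1].

**Definition 3.1.** In an *$r$-round algorithm*, all blocks are public and each index $x$ has a fixed owner $o(x)\in T(x)$. The unit vector $v_x$ is a measurable function of a shared random seed and of the matrices $M^j$ of the agents within distance $r$ of $o(x)$. The dimension $p$ is arbitrary.

**Remark 3.1.** Message length and local computation are unrestricted. A run of either algorithm of [1] under a data-independent schedule fits the definition if no chain of successive messages has more than $r$ links. The Lipschitz constant in their asynchronous step size is the same throughout each hard family below, so it may be treated as public.

### B. A two-round algorithm

For the general class, let $\mathcal F$ consist of the sets $S$ of agents with $|S|$ odd and $J_S\ne\emptyset$, and put $N=2^{\Delta-1}$. For the other two classes, let $\mathcal F$ consist of the singletons, and put $N=\Delta$. In both cases, the number $N_x$ of members of $\mathcal F$ contained in $T(x)$ is at most $N$.

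Reserve mutually orthogonal coordinate subspaces: one of dimension $|J_S|$ for each $S\in\mathcal F$, and one spanned by a unit vector $e_x$ for each index $x$.

**Algorithm 1: Two-round algorithm**

1. Each agent $i$ sends $M^i$ to its neighbors. It then knows $M$ on $J_i\times J_i$.
2. For each $S\in\mathcal F$, the lowest-numbered agent in $S$ computes a minimizer $Y_S$ of $f$ over $\mathcal C(J_S)$. It writes $Y_S$ as the Gram matrix of vectors $w_{S,x}$, $x\in J_S$, in the subspace reserved for $S$.
3. That agent sends $w_{S,x}$ to the agents in $T(x)$.
4. Every agent in $T(x)$ sets
$$v_x=\frac1{\sqrt N}\Big(\sqrt{N-N_x}\,e_x+\sum_{S\in\mathcal F,\ S\subseteq T(x)}w_{S,x}\Big).$$

**Theorem 3.1.** In each of the three classes, Algorithm 1 returns $V$ with $\rho(V)\ge\alpha$.

### C. Optimality of the two-round algorithm

The following theorem is the main result.

**Theorem 3.2.** Fix one of the three classes, $\Delta\ge2$ and $\varepsilon>0$. There is a constant $C=C(\Delta,\varepsilon)$ such that, for every integer $r\ge0$, there exist a connected network and a finite family of instances of that class on it with the following properties.

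1. There are at most $C^{r+1}$ agents, each block has at most $C$ indices, and each index lies in exactly $\Delta$ blocks.
2. Every $r$-round algorithm has $\mathbb E\rho(V)\le\alpha+\varepsilon$ on some member of the family.
3. Every member has a rank-one optimal solution. In the non-negative class, every member is also exclusive and is the adjacency matrix of a bipartite graph.

A standard clustering argument, similar to the one used for MAXCUT in [27], shows that the logarithmic scale is correct.

**Theorem 3.3.** For $m\ge2$ and $\varepsilon\in(0,1)$, there is an algorithm with $O(2^\Delta\varepsilon^{-1}\log m)$ rounds and $\mathbb E\rho(V)\ge1-\varepsilon$ on every instance.

**Remark 3.2.** Fix $\Delta$ and a target expected accuracy $\rho_0<1$, and consider all networks with at most $m$ agents. If $\rho_0\le\alpha$, two rounds suffice. If $\rho_0>\alpha$, Theorem 3.2 with $\varepsilon<\rho_0-\alpha$ forces $C^{r+1}>m$. Together with Theorem 3.3, this gives a worst-case round complexity of $\Theta(\log m)$. In particular, no choice of rank, step size or acceleration lets the algorithms of [1] guarantee a constant above $(\Delta+1)/(2\Delta)$ on general networks in $o(\log m)$ rounds.

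### D. The blockwise formulation

Problem (3) of [1] asks for local matrices that agree on overlaps. Equivalently, it is the following problem over symmetric arrays $X$ on $\Omega$:

$$f_{\rm loc}=\min\{f(X):X|_{J_i\times J_i}\in\mathcal C(J_i)\text{ for all }i\}.\tag{2}$$

Let $J_i^{(r)}$ be the union of the blocks of the agents within distance $r$ of $i$. Let $f_{\rm loc}^{(r)}$ be the value of (2) with these enlarged blocks. Then $f_{\rm loc}=f^{(0)}_{\rm loc}\le f^{(r)}_{\rm loc}\le f_{\min}$. Define the *gap*

$$\Gamma_r=\frac{f_{\max}-f^{(r)}_{\rm loc}}{f_{\max}-f_{\min}}\ge1 .$$

**Theorem 3.4.** In each class, every instance satisfies $\Gamma_r\le\Gamma_0\le1/\alpha$. For every $\varepsilon>0$ and $r\ge0$, the network of Theorem 3.2 carries an instance of that class with $\Gamma_r\ge1/(\alpha+\varepsilon)$. This lower bound is witnessed by a feasible point whose enlarged blocks all have rank one.

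**Theorem 3.5.** Let $\Gamma(m)$ be the supremum of $\Gamma_0$ over general instances with at most $m$ agents, with no restriction on $\Delta$ or $n$. There is an absolute constant $c>0$ such that, for all sufficiently large $m$,

$$2^{cm}\le\Gamma(m)\le4\,(2/\sqrt3)^m .$$

**Remark 3.3.** The algorithms of [1] enforce agreement on columns of $V$, so they address (1) rather than (2). The gap still matters for stopping tests. Suppose that $M-{\rm diag}(y)$ is a sum of positive semi-definite matrices supported on the enlarged blocks. Then $\mathbf 1'y\le f^{(r)}_{\rm loc}$. When $\Gamma_r>1$, no such dual certificate can confirm even an exact solution of (1).

## IV. Theoretical Analysis

We first analyze the algorithms, then construct the hard networks and prove the lower bounds.

### A. Analysis of the algorithms

For an array $X$ on $\Omega$, let $X_S$ be its restriction to $J_S\times J_S$.

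**Lemma 4.1.** If $Z\succeq0$ has all diagonal entries at most $b$, then $bf_{\min}\le f(Z)\le bf_{\max}$. Moreover, every array $X$ on $\Omega$ satisfies

$$f(X)=\sum_{S\ne\emptyset}(-1)^{|S|+1}f(X_S).\tag{3}$$

**Proof:** Raising the diagonal of $Z$ to $b$ leaves $f(Z)$ unchanged and gives an element of $b\,\mathcal C([n])$. For (3), a pair $(x,y)\in\Omega$ lies in $J_S\times J_S$ exactly when $S\subseteq T(x)\cap T(y)$. The signs $(-1)^{|S|+1}$ sum to one over the non-empty subsets of a non-empty set. ∎

**Proof of Theorem 3.1:** We prove the stronger inequality

$$f_{\max}-f(V'V)\ge\alpha\,(f_{\max}-f_{\rm loc}).\tag{4}$$

The columns of $V$ are unit vectors by construction. Let $X$ solve (2). Since $X_S\in\mathcal C(J_S)$ and $Y_S$ is a minimizer,

$$Nf(V'V)=\sum_{S\in\mathcal F}f(Y_S)\le\sum_{S\in\mathcal F}f(X_S).\tag{5}$$

*General class.* The sum of the matrices $X_S$ over non-empty sets of even size is positive semi-definite, with diagonal at most $N-1$. Lemma 4.1 and (5) give $Nf(V'V)\le f_{\rm loc}+(N-1)f_{\max}$, which is (4).

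*Exclusive class.* The right side of (5) equals $f_{\rm loc}$. Since $f_{\max}\ge0$,

$$f_{\max}-f(V'V)\ge f_{\max}-f_{\rm loc}/\Delta\ge(f_{\max}-f_{\rm loc})/\Delta .$$

*Non-negative class.* Here $f_{\max}=\sum_{x,y}M(x,y)$. With $j_{xy}=|T(x)\cap T(y)|$, inequality (5) gives

$$f_{\max}-f(V'V)\ge\sum_{(x,y)\in\Omega}M(x,y)\Big(1-\frac{j_{xy}}\Delta X(x,y)\Big).$$

For $1\le j\le\Delta$ and $|\xi|\le1$, we have $1-j\xi/\Delta\ge\frac{\Delta+1}{2\Delta}(1-\xi)$. Indeed, both sides are affine in $\xi$, and the inequality holds at $\xi=\pm1$. This proves (4).

The theorem follows because $f_{\rm loc}\le f_{\min}$. ∎

**Proof of Theorem 3.3:** We use the padded decomposition theorem [26]. For $\beta\in(0,1)$, the nodes of a connected graph on $m\ge2$ nodes have a random partition with two properties. Any two nodes in one part are at distance $O(\beta^{-1}\log m)$ in the graph. Each node lies in the same part as all its neighbors with probability at least $1-\beta$.

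The agents draw this partition from the shared seed and put each index in the part of its owner. In $O(\beta^{-1}\log m)$ rounds, the owners in a part learn the principal submatrix of $M$ on its indices. They all compute the same optimal factor for that submatrix. Different parts use orthogonal subspaces.

Let $X$ solve (1). Let $\Phi(x,y)$ be $1$ if $x$ and $y$ lie in one part, and $0$ otherwise. Then $\Phi\in\mathcal C([n])$ and $f(V'V)\le f(X\circ\Phi)$.

For $i\in S$, every index of $J_S$ is owned by $i$ or by a neighbor of $i$. Hence $\mathbb E\Phi_S=(1-\beta)\mathbf 1\mathbf 1'+\beta\Psi_S$ for some $\Psi_S\in\mathcal C(J_S)$. By (3),

$$\mathbb Ef(X\circ\Phi)-f(X)=\beta\sum_{S\ne\emptyset}(-1)^{|S|+1}\big(f(X_S\circ\Psi_S)-f(X_S)\big).$$

Collect the terms by sign. The sum becomes $f(Z_1)-f(Z_2)$, where $Z_1,Z_2\succeq0$ have diagonals at most $2^\Delta$. By Lemma 4.1, it is at most $2^\Delta(f_{\max}-f_{\min})$. Take $\beta=2^{-\Delta}\varepsilon$. ∎

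### B. Construction of the hard networks

Put $d=\Delta+1\ge3$. Let $q$ be a power of two with $\delta:=q^{-1/2}\le1/(2d)$. Given $r$, choose an integer $s$, not divisible by $d$, with

$$\Delta(4r+8)<s\le\Delta(4r+8)+2 .$$

We work with $d\times d$ matrices over $\mathbb F_q[t]/(t^{s+1})$. Let $F_{a,b}$ be the matrix units, with subscripts read modulo $d$. For $a\in[d]$, define

$$H_a=\{I+ctF_{a,a+1}:c\in\mathbb F_q\}.$$

Let $G$ be the group generated by all the groups $H_a$. Let $K_a$ be the subgroup generated by the $H_b$ with $b\ne a$, and put $\Sigma=K_1\cup\dots\cup K_\Delta$.

Every element of $G$ is congruent to $I$ modulo $t$, so $|G|\le q^{d^2s}$. A cyclic shift of coordinates permutes the groups $K_a$, so they have a common order $k$.

**Lemma 4.2.** We have $k\le q^{d^3}$, and $|K_a\cap K_b|\le k/q$ for $a\ne b$. The group $G$ contains a central element $\iota$ of order two that is not a product of at most $4r+8$ elements of $\Sigma$.

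**Proof:** A product of units $F_{b,b+1}$ with $b\ne a$ vanishes unless it follows a directed path in the $d$-cycle with one arc removed. Such a path has at most $\Delta$ arcs. The entries of each element of $K_a$ therefore have degree at most $\Delta$ in $t$, which gives $k\le q^{d^3}$.

The coefficient of $t$ in position $(b,b+1)$ is a homomorphism from $G$ to the additive group of $\mathbb F_q$. It vanishes on $K_b$ and is surjective on $K_a$ for $a\ne b$. Hence $|K_a\cap K_b|\le k/q$.

We claim that $I+t^jF_{a,a+j}\in G$ for every $a$ and every $j\ge1$ not divisible by $d$. This is clear for $j=1$. For $j>1$, write $j=j_1+j_2$, where $j_2=2$ if $j\equiv1\pmod d$ and $j_2=1$ otherwise. Both summands are positive, and neither is divisible by $d$. Thus $a$, $a+j_1$ and $a+j$ are distinct modulo $d$. The commutator of $I+t^{j_1}F_{a,a+j_1}$ and $I+t^{j_2}F_{a+j_1,a+j}$ is $I+t^jF_{a,a+j}$, so the claim follows by induction.

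Take $\iota=I+t^sF_{1,1+s}$. It is central because $t^{s+1}=0$ and all elements of $G$ are congruent to $I$ modulo $t$. It has order two because $q$ is even. Finally, a product of at most $4r+8$ elements of $\Sigma$ has entries of degree less than $s$, so it differs from $\iota$. ∎

For a subgroup $H$, averaging $\phi(gh)$ over $h\in H$ defines an orthogonal projection on $\mathbb R^G$. Its $(g_1,g_2)$ entry is $1/|H|$ if $g_1^{-1}g_2\in H$, and zero otherwise. For $\Lambda\subseteq[d]$, let $E_\Lambda$ be this projection for the subgroup generated by the $H_a$ with $a\in\Lambda$. Write $E_a=E_{\{a\}}$.

The next lemma shows that these projections nearly commute, uniformly in $s$.

**Lemma 4.3.** For every $\Lambda\subseteq[d]$ and every order of the factors,

$$\Big\|\prod_{a\in\Lambda}E_a-E_\Lambda\Big\|\le4d^2\delta .$$

**Proof:** We first show that, for $a\ne b$,

$$\|E_aE_b-E_{\{a,b\}}\|\le\delta.\tag{6}$$

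If $a$ and $b$ are not cyclically adjacent, then $H_a$ and $H_b$ commute and the left side is zero. Otherwise, after transposing if necessary, assume $b=a+1$. The two subgroups generate the Heisenberg group of matrices

$$I+\xi_1tF_{a,a+1}+\xi_2tF_{a+1,a+2}+\xi_3t^2F_{a,a+2},\qquad \xi\in\mathbb F_q^3 .$$

Multiply independent uniform elements of $H_a,H_b,H_a$, with parameters $c_1,c_2,c_3$. The product has $\xi=(c_1+c_3,c_2,c_1c_2)$. Given any $c_2\ne0$, the pair $(\xi_1,\xi_3)$ is uniform. Given $c_2=0$, the product is uniform on $H_a$. If $E_*$ denotes averaging over the subgroup $\{\xi_2=0\}$, it follows that

$$E_aE_bE_a-E_{\{a,b\}}=q^{-1}(E_a-E_*).$$

The left side is the product of $E_aE_b-E_{\{a,b\}}$ with its transpose, and $E_a-E_*$ is an orthogonal projection. This proves (6).

Put $Q_a=I-E_a$. Any two orthogonal projections satisfy $\|P+\tilde P\|\le1+\|P\tilde P\|$. Apply this to $E_a-E_{\{a,b\}}$ and $E_b-E_{\{a,b\}}$. By (6), every non-zero eigenvalue of $Q_a+Q_b$ is at least $1-\delta$. Hence $(Q_a+Q_b)^2\succeq(1-\delta)(Q_a+Q_b)$, that is,

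$$Q_aQ_b+Q_bQ_a\succeq-\delta(Q_a+Q_b).$$

For $L=\sum_{a\in\Lambda}Q_a$, summing over pairs gives $L^2\succeq(1-d\delta)L\succeq L/2$. The kernel of $L$ is the range of $E_\Lambda$. Therefore $\|(I-E_\Lambda)\phi\|\le2\|L\phi\|$ for all $\phi$.

Let $\Pi=\prod_{a\in\Lambda}E_a$. By (6), exchanging two adjacent factors changes $\Pi$ by at most $2\delta$ in norm. Moving $E_a$ to the front shows that $\|Q_a\Pi\|\le2d\delta$ for $a\in\Lambda$. Since $E_\Lambda\Pi=E_\Lambda$,

$$\|\Pi-E_\Lambda\|=\|(I-E_\Lambda)\Pi\|\le2\|L\Pi\|\le4d^2\delta .\qquad∎$$

For $S\subseteq[\Delta]$, put $P_S=E_{[d]\setminus S}$. Thus $P_{\{a\}}$ averages over $K_a$, and $P_\emptyset$ projects onto the constants. Define

$$B=\sum_{\emptyset\ne S\subseteq[\Delta]}(-1)^{|S|}\,2^{\Delta-|S|}P_S .$$

Also define $A(g_1,g_2)=1/k$ if $g_1^{-1}g_2$ lies in exactly one of $K_1,\dots,K_\Delta$, and $A(g_1,g_2)=0$ otherwise. Both matrices are symmetric. Their entries depend only on $g_1^{-1}g_2$ and vanish unless this element lies in $\Sigma$.

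**Lemma 4.4.** There is a constant $c_\Delta$, depending only on $\Delta$, such that the following statements hold with $\eta=c_\Delta\delta$.

1. $B\mathbf 1=(1-2^\Delta)\mathbf 1$, and the spectrum of $B$ on $\mathbf 1^\perp$ lies in $[-1-\eta,1+\eta]$.
2. $A\mathbf 1=\lambda\mathbf 1$ with $|\lambda-\Delta|\le\eta$, and the spectrum of $A$ on $\mathbf 1^\perp$ lies in $[-\eta,1+\eta]$.

**Proof:** Here $O(\delta)$ denotes a quantity or matrix of norm at most $\delta$ times a constant depending only on $\Delta$.

Every $P_S$ fixes $\mathbf 1$, so the binomial theorem gives the value of $B\mathbf 1$. Expanding the product below and applying Lemma 4.3 to each term gives

$$(2E_1-I)(2E_2-I)\cdots(2E_\Delta-I)\,E_d=B+2^\Delta P_\emptyset+O(\delta).$$

Each $2E_a-I$ is an orthogonal matrix, so the left side has norm at most one. Since $P_\emptyset$ vanishes on $\mathbf 1^\perp$, statement 1 follows.

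For statement 2, let $R=\sum_{a\le\Delta}P_{\{a\}}$. Then $R\succeq0$ and $R\mathbf 1=\Delta\mathbf 1$. For $a\ne b$, approximate $P_{\{b\}}$ by a product with $E_a$ last, and use $P_{\{a\}}E_c=P_{\{a\}}$ for $c\ne a$. Lemma 4.3 gives

$$P_{\{a\}}P_{\{b\}}=P_{\{a\}}E_a+O(\delta)=P_\emptyset+O(\delta).$$

Thus $R^2=R+O(\delta)$ on $\mathbf 1^\perp$, and the spectrum of $R$ there lies in $[0,1+O(\delta)]$.

The matrix $R-A$ is symmetric and entrywise non-negative. Its constant row sum is at most $k^{-1}\sum_{a\ne b}|K_a\cap K_b|\le\Delta^2/q$. Hence $\|R-A\|\le\Delta^2/q$, which proves statement 2. ∎

We now define the network. The indices are the elements of $G/\{I,\iota\}$. For each $a\in[\Delta]$ and each left coset of the image of $K_a$, there is one agent whose block is that coset. Each block has $k$ indices, and each index lies in exactly $\Delta$ blocks. The network is connected because $K_1$ and $K_2$ generate $G$.

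Choose a representative $\hat x\in G$ of every index $x$. A pair $(x,y)$ lies in $\Omega$ exactly when $\hat x^{-1}\hat y$ or $\hat x^{-1}\hat y\iota$ belongs to $\Sigma$. By Lemma 4.2, these two elements cannot both belong to $\Sigma$. Put $\sigma(x,y)=1$ in the first case and $\sigma(x,y)=-1$ in the second. Then $\sigma$ is symmetric and $\sigma(x,x)=1$.

**Lemma 4.5.** The array $\sigma$ extends to all pairs lying in a common set $J_i^{(r+1)}$ so that, for every agent $i$, its restriction to $J_i^{(r+1)}\times J_i^{(r+1)}$ equals $u_iu_i'$ for a sign vector $u_i$.

**Proof:** Call a sequence of indices a walk if consecutive pairs lie in $\Omega$. Its sign is the product of $\sigma$ over its steps.

Along a closed walk, the elements $\hat x^{-1}\hat y$ multiply to $I$. If the sign is negative, centrality of $\iota$ expresses $\iota$ as a product with one element of $\Sigma$ per step. By Lemma 4.2, every closed walk of length at most $4r+8$ therefore has positive sign.

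Consequently, all walks of length at most $2r+4$ between two given indices have the same sign. Use this sign to extend $\sigma$. Fix $x_0\in J_i$. Every $x\in J_i^{(r+1)}$ is joined to $x_0$ by a walk of length at most $r+2$. Concatenating two such walks shows that $u_i(x)=\sigma(x_0,x)$ has the required property. ∎

### C. Analysis of the lower bounds

Take $q$ large enough that $\eta\le1/2$. For $Z\in\{A,B\}$, define

$$Z^\pm(x,y)=Z(\hat x,\hat y)\pm Z(\hat x,\hat y\iota).$$

These symmetric matrices are supported on $\Omega$ and satisfy $Z^-=\sigma\circ Z^+$. They represent $Z$ on the functions with $\phi(g\iota)=\pm\phi(g)$, as in the usual splitting of a double cover [12].

The constants belong to the plus space. Thus $Z^+$ keeps the exceptional eigenvalue of Lemma 4.4, with eigenvector $\mathbf 1$. The minus space is orthogonal to the constants, so the whole spectrum of $Z^-$ obeys the bounds on $\mathbf 1^\perp$.

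For a symmetric sign array $\tau$ on $\Omega$ with unit diagonal, define an instance $M(\tau)$ as follows.

- *General class:* $M(\tau)=\tau\circ B^+$.
- *Exclusive class:* $M(\tau)=-\tau\circ A^+$.
- *Non-negative class:* replace each index $x$, in every block containing it, by two indices $(x,\mu)$ with $\mu=\pm1$, and set
$$M(\tau)\big((x,\mu),(y,\nu)\big)=A^+(x,y)\,\frac{1-\mu\nu\,\tau(x,y)}2 .$$

The last two instances are exclusive and have zero diagonal, by the definition of $A$. The first has a constant diagonal independent of $\tau$. Deleting it shifts all objective values equally, so we keep it in the calculation. Each coefficient is given to the lowest-numbered agent whose block contains both of its indices.

For a sign vector $z$, call $M(zz')$ *plain* and $M(\sigma\circ zz')$ *twisted*. In the three classes, respectively, put

$$(\theta_-,\theta_+)=(2^\Delta-1,\ 1+\eta),\qquad(\lambda,\ \eta),\qquad(\lambda,\ \lambda).$$

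In each case $\theta_-\ge1+\eta$.

**Lemma 4.6.** Every plain matrix has spectrum in $[-\theta_-,\theta_+]$ and has a sign vector as an eigenvector for $-\theta_-$. Every twisted matrix has spectrum in $[-1-\eta,\theta_+]$.

**Proof:** Entrywise multiplication by $zz'$ is conjugation by ${\rm diag}(z)$. The first two classes therefore follow from Lemma 4.4, with eigenvector $z$.

In the third class, $M(\tau)$ acts as $A^+$ on functions $\phi(x)$ and as $-\tau\circ A^+$ on functions $\mu\phi(x)$. These two subspaces span the whole space. Lemma 4.4 again applies, with eigenvector $(x,\mu)\mapsto\mu z_x$. ∎

Define

$$\alpha_q=\frac{\theta_++1+\eta}{\theta_++\theta_-}.$$

As $q\to\infty$, this tends to $2/2^\Delta$, $1/\Delta$ and $(\Delta+1)/(2\Delta)$ in the three classes, uniformly in $r$. Fix $q=q(\Delta,\varepsilon)$ so that $\alpha_q\le\alpha+\varepsilon$. Below, $n$ is the number of indices of the instance.

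**Proof of Theorem 3.2:** Take the family of plain instances. There are at most $\Delta q^{d^2s}$ agents, blocks have at most $2q^{d^3}$ indices, and $s\le9\Delta(r+1)$. This gives property 1.

Every feasible matrix has trace $n$. By Lemma 4.6, each plain instance has $f_{\min}=-\theta_-n$, attained at rank one, and $f_{\max}\le\theta_+n$. In the non-negative class, $kM(zz')$ is the adjacency matrix of a graph with bipartition given by the sign of $\mu z_x$. Scaling all instances by $k$ does not affect the argument, so property 3 holds.

Fix an $r$-round algorithm, and let $z$ be uniformly random. The objective value of the output is $\sum_i\langle M^i,V'V\rangle$. The $i$th term uses only columns owned by $i$ or its neighbors. It is therefore a function of the seed and of the restriction of $\tau$ to pairs in $J_i^{(r+1)}$. On those pairs, Lemma 4.5 gives

$$\sigma\circ zz'=(u_i\circ z)(u_i\circ z)' ,$$

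which has the same distribution as $zz'$. Each term thus has the same expectation on a random plain instance as on a random twisted instance. Summing over $i$ and applying Lemma 4.6 to the twisted instances gives

$$\mathbb E_{\rm plain}f(V'V)=\mathbb E_{\rm twisted}f(V'V)\ge-(1+\eta)n .$$

Some plain instance consequently has $\mathbb Ef(V'V)\ge-(1+\eta)n$. On that instance,

$$1-\mathbb E\rho(V)=\frac{\mathbb Ef(V'V)-f_{\min}}{f_{\max}-f_{\min}}\ge\frac{\theta_--1-\eta}{\theta_++\theta_-}=1-\alpha_q .$$

This proves property 2. ∎

**Proof of Theorem 3.4:** The upper bound follows from (4) and $f(V'V)\ge f_{\min}$.

For the lower bound, take the twisted instance $M(\sigma)$. In the first two classes, let $X$ be the extended array $\sigma$. In the third, let $X((x,\mu),(y,\nu))=\mu\nu\,\sigma(x,y)$. By Lemma 4.5, every enlarged block of $X$ is positive semi-definite, with unit diagonal and rank one.

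Since $\sigma(x,y)^2=1$, the value $f(X)$ is $\mathbf 1'B^+\mathbf 1$, $-\mathbf 1'A^+\mathbf 1$ or $-2\,\mathbf 1'A^+\mathbf 1$, respectively. In each class this equals $-\theta_-n$. By Lemma 4.6, $f_{\min}\ge-(1+\eta)n$ and $f_{\max}\le\theta_+n$. Hence

$$\Gamma_r=1+\frac{f_{\min}-f^{(r)}_{\rm loc}}{f_{\max}-f_{\min}}\ge1+\frac{\theta_--1-\eta}{\theta_++1+\eta}=\frac1{\alpha_q}.\qquad∎$$

### D. Analysis of the dependence on the number of agents

Symbols introduced in this subsection are local to it.

**Proof of Theorem 3.5:** *Upper bound.* Let $X$ solve (2). Let $Z_j(x,y)$ be zero on $J_j\times J_j$ and one elsewhere. Assigning each pair to the first block containing it gives

$$X=\sum_{i=1}^mX_{\{i\}}\circ Z_1\circ\cdots\circ Z_{i-1}\quad\text{on }\Omega.\tag{7}$$

Put $\theta=2/\sqrt3$. For a fixed $j$, let $\varphi_x=-\pi/4$ for $x\in J_j$ and $\varphi_x=\pi/12$ otherwise. Then $Z_j(x,y)=\theta\cos(\varphi_x+\varphi_y)$. Hence $Z_j=aa'-bb'$ for vectors with $a_x^2+b_x^2=\theta$.

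Substitute these expressions into (7) and collect terms by sign. This gives $X=W_1-W_2$ on $\Omega$, with $W_1,W_2\succeq0$. The diagonal of $W_1+W_2$ is at most $\kappa=\sum_{i=1}^m\theta^{i-1}$, and that of $W_1-W_2$ is one. The diagonals of $W_1$ and $W_2$ are therefore at most $(\kappa+1)/2$ and $(\kappa-1)/2$. By Lemma 4.1,

$$f_{\rm loc}\ge\tfrac{\kappa+1}2f_{\min}-\tfrac{\kappa-1}2f_{\max}.$$

Thus $\Gamma_0\le(\kappa+1)/2\le4\theta^m$.

*Lower bound.* We use the existence of cubic expanders [28]. There is $h>0$ such that, for every large $\ell$ divisible by four, some 3-regular graph on $\ell$ vertices satisfies $|\partial U|\ge h|U|$ whenever $|U|\le\ell/2$. Here $\partial U$ is the set of edges leaving $U$. Let $\mathcal E$ be the edge set and $e=|\mathcal E|$.

Fix a power of two $w$ with $w^{h/8}\ge4$, and a symmetric Hadamard matrix $H$ of order $w$. Put

$$g=H\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

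This symmetric sign matrix has zero row sums and norm $2\sqrt w$. The diagonal entries of $|g|$ equal $\sqrt w$.

For $F\subseteq\mathcal E$, let $G_F$ be the tensor product over $\mathcal E$ with factor $g$ on $F$ and the all-ones matrix of order $2w$ elsewhere. Its order is $n_0=(2w)^e$. These matrices are pairwise orthogonal, and $\langle G_F,G_F\rangle=n_0^2$. Entrywise multiplication corresponds to symmetric difference of edge sets. The diagonal entries of $|G_F|$ equal $w^{|F|/2}$, and $\|G_{\mathcal E}\|=n_0w^{-e/2}$.

As in Tseitin's parity contradiction, choose a sign $c_v$ for each vertex with $\prod_vc_v=-1$, and let $\Phi_v=c_vG_{\partial\{v\}}$. Each edge has two ends, so the entrywise product of all the $\Phi_v$ is $-\mathbf 1\mathbf 1'$. At every position, some $\Phi_v$ therefore equals $-1$.

The indices of the SDP are the $n_0$ rows and the $n_0$ columns. An entry of $\Phi_v$ depends on three coordinates of its row and three of its column. For each $v$ and each choice of these six coordinates giving $-1$, create an agent holding all matching rows and all matching columns. There are at most $(2w)^6\ell$ agents. Every row–column pair lies in a block, which also shows that the network is connected.

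For a vertex set $U$, let $\Theta_U$ be the entrywise product of $G_{\mathcal E}$ and the $\Phi_v$ with $v\in U$. Then $\Theta_U=\pm G_{\mathcal E\setminus\partial U}$. Define

$$Y=\sum_{|U|\le\ell/4}\Theta_U,\qquad R=\sum_{|U|=\ell/4}|\Theta_U| .$$

The matrix $R$ has a constant diagonal $\gamma$, and expansion gives $\gamma\le2^\ell w^{e/2-h\ell/8}\le2^{-\ell}w^{e/2}$. Set

$$M=-\begin{pmatrix}0&G_{\mathcal E}\\G_{\mathcal E}&0\end{pmatrix},\qquad X=\frac1\gamma\begin{pmatrix}R&Y\\Y&R\end{pmatrix}.$$

The matrix $M$ is supported on $\Omega$. We check that $X$ is feasible for (2). At positions where $\Phi_v=-1$, the terms indexed by $U\not\ni v$ and $U\cup\{v\}$ cancel. At those positions $Y$ agrees with

$$Y_v=\sum_{|U|=\ell/4,\ v\notin U}\Theta_U .$$

Since $R\pm Y_v\succeq0$, replacing $Y$ by $Y_v$ in $X$ gives a positive semi-definite matrix with unit diagonal. That matrix agrees with $X$ on the block of every agent created for $v$. Hence $X$ is feasible.

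Among the sets with $|U|\le\ell/4$, only $U=\emptyset$ has empty boundary. Orthogonality gives $f(X)=-2n_0^2/\gamma$. On the feasible set of (1), we have $|f|\le2n_0\|G_{\mathcal E}\|=2n_0^2w^{-e/2}$. Since $f_{\max}\ge0$,

$$\Gamma_0\ge\frac{2n_0^2/\gamma}{4n_0^2w^{-e/2}}\ge2^{\ell-1}.$$

Taking the largest admissible $\ell\le m/(2w)^6$ completes the proof. ∎

## V. Examples

The following examples can be checked by hand.

*Example 1:* Let $n=\Delta+1$ and $M=\mathbf 1\mathbf 1'-I$, with one agent for each pair of indices. Then $f_{\max}=\Delta(\Delta+1)$, and a regular simplex attains $f_{\min}=-(\Delta+1)$. In (2), every off-diagonal entry can equal $-1$, so $f_{\rm loc}=-\Delta(\Delta+1)$. Hence $\Gamma_0=2\Delta/(\Delta+1)$, the largest value that Theorem 3.4 allows for non-negative coefficients.

A triangle therefore already separates (1) from (2), and adding unused indices meets the convention $n>m$ of [1]. In this example the gap disappears after one enlargement of the blocks. In the instances of Section IV-C it survives any prescribed number of enlargements.

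*Example 2:* Divide $n=3k$ indices into three equal groups, and give each of three agents a different pair of groups. Let $M=\mathbf 1\mathbf 1'-I$, so that $f_{\min}=-3k$. The array equal to $1$ within groups and $-1$ between groups is feasible for (2) and has value $-3k^2-3k$. Thus $f_{\rm loc}/f_{\min}\ge k+1$, although $m=3$ and $\Delta=2$. The plain ratio of optimal values is unbounded, which is why the gap is measured against the range of the objective.

## VI. Conclusion

For fixed overlap $\Delta$, this paper has found the exact worst-case accuracy of sublogarithmic-round algorithms for SDP with diagonal constraints in three classes of coefficients. Two rounds attain that accuracy, and every larger constant below one takes $\Theta(\log m)$ rounds. The same constants determine the worst-case gap of the blockwise formulation.

The hard networks have blocks of bounded but large size, and the lower bounds make no claim about special networks such as trees or grids. Algorithm 1 uses exact local solves and a rank that may exceed $\sqrt{2n}$. We have not determined the optimal accuracy for a prescribed small rank or block size, or the exponential growth rate of $\Gamma(m)$.
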